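# Scaling Law of Federated Feature Learning: How Large a Network Can Many Clients Train?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work suggests that spreading a fixed training budget over $n$ clients shrinks the optimal model size by a power of $n$. It has remained unclear whether this is a defect of one optimizer or a limit of Federated Learning (FL) itself. We answer this question, in the minimax sense, for two-layer ReLU networks on $D$-dimensional Gaussian inputs. Each client holds $m$ i.i.d. samples, and the server observes $S$ bits of aggregated messages over any number of rounds. Local computation is unrestricted. For teachers whose output weights lie in an $\ell_p$ ball, $0<p\le1$, and $D$ at least polylogarithmic in $nm$, the optimal excess risk at width $d$ is, up to logarithmic factors,

$$d^{-(2-p)/p}+\min\{1,D/N_{\rm eff}\}^{1-p/2},\qquad N_{\rm eff}=\min\{nm,\;m+S/D\}.$$

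A federation is therefore worth one client's data plus the raw samples that would fit in $S$ bits. If no client uploads more bits than its own dataset occupies, the optimal width falls as $n^{-p/2}$ at fixed total data, the best risk grows as $n^{1-p/2}$, and both match those of a single client. The proof rests on a lower bound for finding one weak neuron that is nearly tight in dimension and signal strength, however many rounds are used.

## 1 Introduction

Scaling laws tell practitioners how large a model their budget supports (Kaplan et al. 2020; Hoffmann et al. 2022). In FL the data remain with the clients (McMahan et al. 2017), and under secure aggregation the server sees only sums of their messages (Bonawitz et al. 2017). A law fitted to pooled data need not survive these restrictions.

Chen et al. (2025) proposed three rules for this setting. At fixed total compute, the optimal model size decays as a power of the number of clients. Decentralization leaves a gap in generalization. The right size can be estimated from the resources of one client. Their experiments support these rules. Their analysis, however, compares upper bounds for one algorithm near a quadratic minimum, and the exponent enters through an assumption on the gradient covariance. This leaves the basic question open: ***can a better federated algorithm recover the centralized scaling law, and if not, which law replaces it?***

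We determine the law for two-layer networks over all aggregation protocols. The obstruction is the discovery of hidden neurons. In the worst case, a neuron too weak for any single client to find stays hidden until the server has received about as many bits as the raw samples needed to find it. This holds even for identically distributed clients.

Our contributions are as follows.

1. We prove upper and lower bounds on the federated risk that match up to logarithmic factors, jointly in the width, dimension, number of clients, local sample size and communication (Theorem 1).
2. We show that finding a ridge function of amplitude $\varepsilon$ requires $\tilde\Omega(D/\varepsilon^2)$ samples on one client or $\tilde\Omega(D^2/\varepsilon^2)$ aggregated bits, for any number of rounds (Theorem 2).
3. We derive algorithm-independent forms of the three rules, with explicit exponents (Theorems 3–5). For unequal clients, the largest client determines the model size, rather than the average client.

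## 2 Related Work

**Scaling Laws and Network Size.** The centralized balance between width and sample size goes back to Barron (1994); see also Bach (2017) and Klusowski and Barron (2017). Lin et al. (2024) prove scaling laws for linear regression on fixed random features. Chakraborty and Bartlett (2024) give statistical rates for deep federated regression, without a bit budget. Our upper bound uses Barron's classical argument. The new part is that no protocol improves on it.

**Learning under Communication Constraints.** Sharp rates are known for sparse means and Sobolev regression (Braverman et al. 2016; Zhu and Lafferty 2018). Shamir (2014), Steinhardt, Valiant and Wager (2016), and Dagan and Shamir (2018) show that hidden structure is expensive to locate. These bounds charge for individual messages, whose total length can be $n$ times that of their aggregate. Closest in its conclusion is Sharifnassab, Salehkaleybar and Golestani (2021). Their bound for general non-convex losses shows little gain from extra clients in high dimension, but it covers one round of individual messages.

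**Memory Lower Bounds.** Aggregation can be simulated by passing partial sums from client to client, so each round resembles a pass over a stream. Raz (2016) proved a quadratic one-pass memory bound for parity. With label bias $\varepsilon$, Garg et al. (2021) obtained $\Omega(D^2/\varepsilon)$ and conjectured $\Omega(D^2/\varepsilon^2)$. Two recent preprints prove this one-pass conjecture (arXiv:2612.49123; arXiv:2612.50783). The multi-pass bounds known to us (Garg, Raz and Tal 2019; Lyu et al. 2023) are quadratic only for a constant number of passes and lack the factor $\varepsilon^{-2}$. A federated scaling law needs this factor and arbitrarily many passes together. Theorem 2 provides both, at the cost of logarithmic factors and a smaller range of sample sizes.

**Origins of the Techniques.** Periodic ridge functions are standard hard instances (Song et al. 2017; Shamir 2018; Song, Zadik and Bruna 2021). Replacing a state's likelihood by a mixture of simple ones, and discarding exceptional runs, follows Raz (2016) and Garg, Raz and Tal (2018). Lemma 3 adapts presampling and density restoration (Unruh 2007; Göös, Pitassi and Watson 2017) to integer combinations of Gaussian samples. We also use low-degree likelihood truncation (Hopkins 2018) and counting through mistake bounds (Zhang 2002).

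## 3 Preliminaries

### 3.1 Networks and Excess Risk

Inputs are $x\sim\mathcal N(0,I_D)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the corresponding $L^2$ norm and inner product, and $|\cdot|$ for Euclidean length. A unit vector $u\in\mathbb R^{D+1}$ defines the neuron $\sigma_u(x)=\max\{0,u\cdot(x,1)\}$.

The class $\mathcal H_d$ consists of the networks $\sum_{j\le d}a_j\sigma_{u_j}$, clipped to $[-1,1]$. We call the width $d$ the model size. The class $\mathcal H_\infty$ contains all measurable functions into $[-1,1]$. If $f(x)=\mathbb E[y\mid x]$, the excess squared risk of a predictor $h$ is $\|h-f\|^2$.

### 3.2 Aggregation Protocols

A protocol fixes nontrivial finite abelian groups $G_1,\dots,G_R$. In round $r$, each client computes an element of $G_r$ from its data, the earlier sums and shared randomness. The server learns the sum of these elements and broadcasts it. The protocol has *budget* $S$ if

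$$\sum_{r=1}^R\lceil\log_2|G_r|\rceil\le S.$$

At the end, client $n$ outputs a predictor using everything it knows. This includes any predictor that the server could compute.

The model covers finite-precision FedAvg, control variates, adaptive server optimizers, sketching and second-order methods. It also covers protocols without aggregation that upload $S$ bits in total. To see this, treat each bit as a round in which only the speaker sends a nonzero element.

## 4 Theoretical Analysis

We state the scaling law and then derive its consequences for model size. All proofs are in Appendix A.

### 4.1 Problem Setup

There are $n$ clients with $m$ samples each. All $N=nm$ samples are independent and have the same law.

**Assumption 1.** *The law belongs to the class $\mathcal P_p$, for a fixed $p\in(0,1]$. This means that $x\sim\mathcal N(0,I_D)$, $|y|\le1$, and*

$$\mathbb E[y\mid x]=\sum_ja_j\sigma_{u_j}(x)\quad\text{with}\quad\sum_j|a_j|^p\le1.$$

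The case $p=1$ is the usual Barron constraint. In general, the $j$-th strongest neuron has weight at most $j^{-1/p}$.

**Assumption 2.** *There is a number $\ell\ge\log(3ND)$ with $D\ge C_0\ell^4$, where $C_0$ is a sufficiently large constant depending only on $p$.*

For large $D$, this permits any polynomial number of clients and samples. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\ell$ depending only on $p$.

Define the minimax risk

$$\mathcal E(d,n,m,S)=\inf_{\text{protocols}}\ \sup_{\mathcal P_p}\ \mathbb E\|h-f\|^2,$$

where the protocols have budget $S$ and output $h\in\mathcal H_d$. Centralized learning corresponds to $\mathcal E(d,1,N,0)$. A client working alone corresponds to $\mathcal E(d,1,m,0)$.

### 4.2 A Scaling Law for All Federated Protocols

**Theorem 1.** *Under Assumptions 1 and 2, put*

$$N_{\rm eff}=\min\{N,\ m+S/D\},\qquad\rho=\min\{1,\ D/N_{\rm eff}\}.$$

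*There is $C=C(p)$ such that, for all $S\ge0$ and $1\le d\le\infty$,*

$$\ell^{-C}\big(d^{1-2/p}+\rho^{1-p/2}\big)\ \le\ \mathcal E(d,n,m,S)\ \le\ \ell^{C}\big(d^{1-2/p}+\rho^{1-p/2}\big).\tag{1}$$

The upper bound forwards as many raw samples as the budget allows to one client, which then minimizes the empirical risk. Sending the resulting network to the server would cost $\tilde O(dD)$ further bits.

For example, $R$ rounds of aggregated updates to a width-$d$ network, at logarithmic precision, have $S=\tilde O(RdD)$. They are worth at most $m+\tilde O(Rd)$ samples, whatever the number of clients.

The lower bound comes from a statement about one hidden direction. Set

$$\delta=e^{-5\ell},\qquad J=\lceil1/\delta\rceil,\qquad\lambda=2\cdot10^4\ell,\qquad\omega^2=e^9\lambda.$$

Let $c_j=4/(\pi j)^2$ for odd $j\in\mathbb Z$, and $c_j=0$ otherwise. These numbers sum to $1$ and are the Fourier coefficients of a triangle wave. Define

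$$\phi_w(x)=\sum_{|j|\le J}c_je^{\mathrm ij\omega\,w\cdot x}.$$

**Theorem 2.** *Let Assumption 2 hold and let $S\le ND$. Suppose that*

$$\varepsilon^2\le c_*\ell^{-4}\min\Big\{1,\frac D{m+S/D}\Big\},\tag{2}$$

*where $c_*>0$ is a small absolute constant. Fix a measurable $f_0$ with $|f_0|\le1/2$. Draw $w\sim\mathcal N(0,I_D/D)$, and give the clients samples with labels $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=f_0(x)+\varepsilon\phi_w(x)$. Then the output $h\in\mathcal H_\infty$ of every protocol with budget $S$ satisfies*

$$\Pr\big(|\langle h,\phi_w\rangle|>\delta\big)\le\delta.$$

To prove this, we arrange the clients on a path. We show that the likelihood of everything crossing a link is dominated by a mixture of likelihoods of $\tilde O(1+S/D)$ raw samples. The next client adds $m$ samples, and a compression lemma removes as many again. Compression fails only on rare runs. The failure probabilities add over messages, which is why the number of rounds is unrestricted.

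### 4.3 Relationship between the Federated and Centralized Sizes

The minimax risk cannot increase with $d$. We therefore define the *optimal model size* $d^*$ as the smallest width whose risk is within a factor $\ell^{2C+2}$ of the risk at $d=\infty$. Any larger fixed power of $\ell$ gives the same results.

**Assumption 3.** *We have $m\ge D$ and $S\le mD\ell$.*

The first condition makes local learning nontrivial. The second lets every client upload about as many bits as its entire dataset occupies.

**Theorem 3.** *Under Assumptions 1 and 2, $d^*=\tilde\Theta(\rho^{-p/2})$. If Assumption 3 also holds, then*

$$d^*_{\rm Fed}=\tilde\Theta\Big(\Big(\frac N{nD}\Big)^{p/2}\Big)=\tilde\Theta\big(n^{-p/2}\,d^*_{\rm Cen}\big).$$

**Remark 1.** Here the training budget is the number $N$ of distinct samples. One can instead fix the customary compute proxy $\mathsf C=NdD$. Put $\mathsf c=\mathsf C/(nD^2)$. Under Assumption 3, the risk (1) becomes

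$$\tilde\Theta\big(d^{1-2/p}+(d/\mathsf c)^{1-p/2}\big).$$

This expression is U-shaped in $d$, with its minimum at $d\asymp\mathsf c^{\,p/(2+p)}$. Either convention gives the **first insight**:

- At a fixed total budget, the optimal width is a negative power of the number of clients, even for the best protocol. The exponent is determined by the decay of the teacher's weights.

### 4.4 The Size of the Generalization Gap

**Theorem 4.** *Under Assumptions 1–3,*

$$\frac{\mathcal E(\infty,n,m,S)}{\mathcal E(\infty,1,N,0)}=\tilde\Theta\big(n^{1-p/2}\big).$$

*If the restriction on $S$ is dropped, this ratio is $\tilde O(1)$ if and only if $m+S/D=\tilde\Omega(N)$.*

**Remark 2.** If $d$ features are fixed in advance, as in linear probing, the clients can aggregate their $O(d^2)$ least-squares statistics and recover the pooled fit. At $d=d^*_{\rm Fed}$ this is only $\tilde O(m)$ numbers. The gap is thus a cost of learning the features. This is the **second insight**:

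- With polynomially many clients, the gap is polynomial. Closing it requires the server to receive about as many bits as the pooled raw data contain.

### 4.5 Estimating the Optimal Size from a Single Client

Now let client $i$ hold $m_i\ge D$ samples, and let a largest client produce the output. Write $d_i^*$ for the optimal size when client $i$ trains alone.

**Theorem 5.** *If Assumptions 1–3 hold with $m=\max_im_i$ and $N=nm$, then*

$$d^*_{\rm Fed}=\tilde\Theta\big(\max_id_i^*\big).$$

**Remark 3.** For equal clients this agrees with the averaging rule of Chen et al. (2025). For unequal clients, the maximum can exceed the average by a factor of order $n$. This gives the **third insight**:

- The federated model should have the size that suits its largest client.

## 5 Relation to Empirical Evidence

Chen et al. (2025) report slopes between $-0.28$ and $-0.48$ for $\log d^*$ against $\log n$. These lie in the range $[-1/2,0)$ given by Theorem 3. We ran no experiments, and this agreement does not establish that the same mechanism operates in their transformers.

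Our results are worst-case statements over $\mathcal P_p$, and particular teachers can be easier. They also concern information rather than running time. The lower bounds allow unlimited computation, and the upper bounds, including the centralized one, use an empirical risk minimizer that need not be efficient.

## 6 Conclusion

We determined the minimax scaling law of federated two-layer networks up to logarithmic factors. Interaction and aggregation give an effective sample size of $\min\{nm,m+S/D\}$. The decline of the optimal size, the generalization gap and the single-client rule all follow from this formula. Improving on it requires further assumptions on the features to be learned.

## Appendix A – Full Proofs

### A.1 Notation and Cited Results

We use three published results.

**(F1)** (Beckner 1975.) Let $\hat\nu(\xi)=\int_{\mathbb R^D}e^{\mathrm i\xi\cdot x}\nu(x)\,dx$, $q\ge2$ and $1/q+1/q'=1$. Then, in Lebesgue norms,

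$$\|\hat\nu\|_q\le(2\pi)^{D/q}\big(q'^{1/q'}/q^{1/q}\big)^{D/2}\|\nu\|_{q'}.$$

**(F2)** (Davidson and Szarek 2001.) For $q\le D$, a standard Gaussian $q\times D$ matrix has least singular value below $\sqrt D-\sqrt q-s$ with probability at most $e^{-s^2/2}$.

**(F3)** ReLU networks of bounded depth with $W$ parameters have pseudo-dimension $O(W\log W)$ (Bartlett et al. 2019). A $[-1,1]$-valued class of pseudo-dimension $V$ has, under any probability measure, an $L^1$ cover of radius $\delta$ and log-size $O(V\log(1/\delta))$ (Haussler 1995).

Put

$$\Lambda=10^4\ell^2,\qquad K=\lfloor10^{-5}D/\ell\rfloor,\qquad t=100K,\qquad\kappa=\lceil2\cdot10^6\ell^3(1+S/D)\rceil.$$

By taking $C_0$ large, we may assume that $\ell$ exceeds any constant we need and that $K\ge\ell^2$. Also $t\ell\le10^{-3}D$.

In Sections A.2 and A.3 we assume the hypotheses of Theorem 2. For small $c_*$, (2) implies

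$$\varepsilon\le e^{-14},\qquad\varepsilon^2(m+\kappa)\le e^{-27}K.\tag{3}$$

Let $P_0$ and $P_w$ be the laws of a sample $z=(x,y)$ with regression functions $f_0$ and $f_0+\varepsilon\phi_w$. We also write $P_0$ for its products and $\mathbb E_0$ for the corresponding expectation. The symbols $\Pr_w$ and $\mathbb E_w$ refer to $w\sim\mathcal N(0,I_D/D)$.

Let $\zeta_i=y_i/(1+y_if_0(x_i))$. Then $|\zeta_i|\le2$ and $\mathbb E_0[\zeta_i\mid x_i]=0$. The likelihood ratio of the samples indexed by $I$, and its truncation, are

$$L_I(w)=\prod_{i\in I}\big(1+\varepsilon\zeta_i\phi_w(x_i)\big),\qquad\bar L_I(w)=\min\{L_I(w),e^K\}.$$

Let $L_I^{\le t}$ be the part of $L_I$ of degree at most $t$ in $\varepsilon$. All index sets have size at most $N$.

For $v\in\mathbb R^I$, write $x_v=\sum_iv_ix_i$ and let $|v|_0$ be the support size. For integer $v$, put $c(v)=\prod_{i:v_i\ne0}c_{v_i}$. Finally, let

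$$\mathcal V=\{v\in\mathbb Z^I:1\le|v|_0\le t,\ |v|_\infty\le J\}.$$

Since $N(2J+1)+1\le e^{7\ell}$, we have $|\mathcal V|\le e^{7\ell t}\le e^{D/4}$.

### A.2 Compressing a Likelihood to Few Samples

The first lemma shows that a bounded density has a small Fourier transform in almost every direction.

**Lemma 1.** *Suppose $\|\nu\|_1\le1$ and $\|\nu\|_\infty\le e^{2D}(2\pi s)^{-D/2}$, where $s>0$. Then*

$$\Pr\nolimits_w\big(|\hat\nu(\omega w)|>e^{-\lambda s}+e^{-D/2}\big)\le e^{-D}.$$

*Consequently, every fixed $h$ with $|h|\le1$ satisfies*

$$\Pr\nolimits_w\big(|\langle h,\phi_w\rangle|>\delta\big)\le e^{-D/2}.\tag{4}$$

**Proof.** If $\lambda s>D/2$, replace $s$ by $D/(2\lambda)$, which preserves the hypothesis. Now set $q=D/(\lambda s)\ge2$. We have $q'^{\,q-1}\le e$ and $\|\nu\|_{q'}^q\le\|\nu\|_\infty$. The density of $\omega w$ is at most $(D/(2\pi\omega^2))^{D/2}$. Hence (F1) gives

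$$\mathbb E_w|\hat\nu(\omega w)|^q\le e^{2D}\Big(\frac{eD}{q\omega^2s}\Big)^{D/2}=e^{-2D}.$$

Markov's inequality at the threshold $e^{-D/q}$ proves the first claim.

For (4), apply this with $s=1$ to the density of $jx$ weighted by $h(x)$, for each $1\le|j|\le J$. Then use $\sum_jc_j\le1$, $e^{-\lambda}+e^{-D/2}\le\delta$ and $2Je^{-D}\le e^{-D/2}$. ∎

Next we count sparse integer vectors near a subspace that is far from every coordinate axis. Let $P_H$ denote orthogonal projection onto $H$.

**Lemma 2.** *Let $H\subseteq\mathbb R^I$ be a subspace with $|P_He_i|^2\le1/\Lambda$ for all $i$. Then*

$$\sum_{v\in\mathbb Z^I:\ 0<|v|_\infty\le J}(2\varepsilon)^{|v|_0}c(v)\,e^{-\lambda\operatorname{dist}(v,H)^2}\le e^{-2\ell}.$$

**Proof.** First suppose $r=|v|_0\le\Lambda/2$. Then $|P_Hv|\le\sqrt{r/\Lambda}\,|v|$, so $\operatorname{dist}(v,H)^2\ge r/2$. There are at most $e^{\ell r}$ supports of size $r$, and the weights $c(v)$ sum to at most $1$ on each. These vectors contribute at most $\sum_{r\ge1}e^{\ell r-\lambda r/2}\le e^{-3\ell}$.

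For larger supports, let $\mathcal F(r,q)$ be the set of vectors in the sum with $|v|_0=r$ and $\operatorname{dist}(v,H)^2\le q$. We claim that

$$|\mathcal F(r,q)|\le e^{r+10^4q\ell}.\tag{5}$$

Take a subfamily of $\ell_\infty$-diameter at most $a$, and fix a member $v^0$. For any member $v$, the difference $\Delta=v-v^0$ satisfies

$$|\Delta|^2\le2ra^2,\qquad|\Delta-P_H\Delta|^2\le4q.$$

Start from $g=0$. While some coordinate has $|(P_H\Delta-g)_i|>a/8$, add $\pm(a\Lambda/8)P_He_i$ to $g$, using the sign of that coordinate. Record $i$ and the sign. Since $P_H\Delta-g\in H$, each step decreases $|P_H\Delta-g|^2$ by at least

$$2\cdot\frac{a\Lambda}8\cdot\frac a8-\Big(\frac{a\Lambda}8\Big)^2\frac1\Lambda=\frac{a^2\Lambda}{64}.$$

There are therefore at most $128r/\Lambda$ steps. Also record $(i,v_i)$ for the at most $256q/a^2$ coordinates with $|(\Delta-P_H\Delta)_i|>a/8$.

Every other coordinate satisfies $|\Delta_i-g_i|\le a/4$. Thus vectors with the same record form a family of diameter at most $a/2$. The number of records is at most

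$$\exp\big(7\ell(128r/\Lambda+256q/a^2)\big).$$

Begin with $a=2J$ and repeat until $a<1$, when each family has at most one member. There are at most $9\ell$ levels, and the sum of $a^{-2}$ over them is at most $4/3$. This proves (5).

Now group the vectors by $q-1\le\operatorname{dist}(v,H)^2<q$. The supports of size $r>\Lambda/2$ contribute at most

$$\sum_{r>\Lambda/2}(2e\varepsilon)^r\sum_{q\ge1}e^{10^4q\ell-\lambda(q-1)}\le4e^{-\Lambda/2+10^4\ell}\le e^{-3\ell}.$$

Adding the two contributions completes the proof. ∎

The next lemma reveals a few linear combinations of the samples, after which Lemmas 1 and 2 both apply.

**Lemma 3.** *Let $z_I$ have a law $\mu\le e^bP_0$. There is a statistic $\mathcal O$ of $z_I$ that determines a subspace $H\subseteq\mathbb R^I$, the set $T=\{i:e_i\in H\}$ and the samples $z_T$. Outside an $\mathcal O$-measurable event of $\mu$-probability at most $e^{-D/4}$, the following hold.*

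1. *$|T|\le4\cdot10^5\ell^3b/D$.*
2. *$|P_He_i|^2\le1/\Lambda$ for every $i\notin T$.*
3. *For every $v\in\mathcal V\setminus H$, the conditional density of $x_v$ given $\mathcal O$ is at most $e^{2D}\big(2\pi\operatorname{dist}(v,H)^2\big)^{-D/2}$.*

**Proof.** For a subspace $H$, let $\mathcal G_H$ be the $\sigma$-field generated by the $x_v$ with $v\in H$ and the $y_i$ with $e_i\in H$. Under $P_0$ and given $\mathcal G_H$, each $x_v$ is Gaussian with covariance $\operatorname{dist}(v,H)^2I_D$. The labels do not affect this, because $y_i$ is included only when $x_i$ is.

The *closure* of a subspace is obtained by repeatedly adjoining the first $e_i$ outside the current subspace whose projection onto it has squared length above $1/\Lambda$.

*The procedure.* We walk down a finite tree. Its nodes are sequences $\mathbf v$ of elements of $\mathcal V$. The root has subspace $\{0\}$, and $H_{(\mathbf v,v)}$ is the closure of $H_{\mathbf v}+\mathbb Rv$. Let $F=d\mu/dP_0$, and let $E_{\mathbf v}$ be the event that the walk reaches $\mathbf v$. Define

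$$F_{\mathbf v}=\mathbb E_0[F1_{E_{\mathbf v}}\mid\mathcal G_{H_{\mathbf v}}],\qquad F_{\mathbf v}^v=\mathbb E_0[F1_{E_{\mathbf v}}\mid\mathcal G_{H_{\mathbf v}},x_v].$$

At $\mathbf v$, move to $(\mathbf v,v)$ for the first $v\in\mathcal V\setminus H_{\mathbf v}$ with $F_{\mathbf v}^v>e^DF_{\mathbf v}$. If there is none, stop. Call this last event $E_{\mathbf v}^{\rm stop}$, and put

$$F_{\mathbf v}^{\rm stop}=\mathbb E_0[F1_{E_{\mathbf v}^{\rm stop}}\mid\mathcal G_{H_{\mathbf v}}].$$

The statistic $\mathcal O$ consists of the final node and the variables generating its $\sigma$-field. Property 2 holds by construction. Every step raises the dimension, so $\sum_{\mathbf v}\mu(E_{\mathbf v})\le N+1$.

*The exceptional event.* For any event $E$, any $\sigma$-field $\mathcal G$ and any $\mathcal G$-measurable $Y\ge0$,

$$\mu\big(E\cap\{\mathbb E_0[F1_E\mid\mathcal G]\le Y\}\big)\le\mathbb E_0Y.\tag{6}$$

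Call the walk exceptional if one of its steps has $F_{(\mathbf v,v)}\le e^{-2D/3}F_{\mathbf v}^v$, or if it stops with $F_{\mathbf v}^{\rm stop}\le e^{-D}F_{\mathbf v}$. This event is determined by $\mathcal O$. Both $F_{\mathbf v}$ and $F_{\mathbf v}^v$ have $P_0$-mean $\mu(E_{\mathbf v})$. By (6), the exceptional probability is at most

$$(N+1)\big(|\mathcal V|e^{-2D/3}+e^{-D}\big)\le e^{-D/4}.$$

*Property 1.* On a non-exceptional walk, $F_{\mathbf v}$ starts at $1$ and grows by a factor of at least $e^{D/3}$ per step. It never exceeds $e^b$, so the number $r$ of steps is at most $3b/D$.

All adjoined vectors are linearly independent and integral, so their Gram determinant is at least $1$. Adjoining a vector multiplies this determinant by its squared distance from the current subspace. The factor is at most $NJ^2\le e^{12\ell}$ for a step of the walk, and at most $e^{-1/\Lambda}$ for a closure step. There are thus at most $12\ell\Lambda r$ closure steps. Hence

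$$|T|\le\dim H\le13\ell\Lambda r\le4\cdot10^5\ell^3b/D.$$

*Property 3.* The stopping event is contained in $E_{\mathbf v}\cap\{F_{\mathbf v}^v\le e^DF_{\mathbf v}\}$. Therefore

$$\mathbb E_0[F1_{E_{\mathbf v}^{\rm stop}}\mid\mathcal G_{H_{\mathbf v}},x_v]\le e^DF_{\mathbf v}.$$

The left side divided by $F_{\mathbf v}^{\rm stop}$ is the density of $x_v$ given $\mathcal O$, relative to its conditional Gaussian law. On a non-exceptional walk this ratio is at most $e^{2D}$. ∎

Call a list of samples *regular* if the inputs of every sublist of size at most $2t$ have a Gram matrix with least eigenvalue at least $D/4$. By (F2) and a union bound,

$$P_0(\text{the list of all }N\text{ samples is not regular})\le e^{2t\ell-D/32}\le e^{-D/40}.\tag{7}$$

**Lemma 4.** *Fix a regular list $z_V$ with $|V|\le m+\kappa$. Then $\mathbb E_w(L_V^{\le t})^2\le e^K$. Moreover, with probability at least $1-e^{-20K}$ over $w$,*

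$$L_V\le e^K\quad\text{and}\quad|L_V-L_V^{\le t}|\le e^{-20K}.$$

**Proof.** Put $\xi_i=\varepsilon\zeta_i\phi_w(x_i)$. Any $2t$ or fewer of the variables $w\cdot x_i$ have covariance at least one quarter of the identity. They are therefore distributed as a Gaussian vector plus independent $\mathcal N(0,1/4)$ coordinates. Given the first vector, the corresponding $\xi_i$ are independent, with means of magnitude at most $e^{-\omega^2/8}\le\delta$.

Consequently, if at most $2t$ of the exponents $r_i$ are nonzero,

$$\Big|\mathbb E_w\prod_i\xi_i^{r_i}\Big|\le\prod_{i:r_i=1}\delta\prod_{i:r_i\ge2}(2\varepsilon)^{r_i}.\tag{8}$$

Expanding the square and using (3) gives

$$\mathbb E_w(L_V^{\le t})^2\le(1+2\delta+4\varepsilon^2)^{|V|}\le e^K.$$

Let $\eta=4e^{11}$, so that $2\varepsilon\eta\le1$. The multinomial expansion and (8) give

$$\mathbb E_w\Big(\sum_i\xi_i\Big)^{2K}\le\frac{(2K)!}{\eta^{2K}}\Big(1+\delta\eta+\sum_{r\ge2}\frac{(2\varepsilon\eta)^r}{r!}\Big)^{|V|}\le\Big(\frac{2K}\eta\Big)^{2K}e^K.$$

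Hence $|\sum_i\xi_i|\le K/2$ except with probability $(4/\eta)^{2K}e^K\le e^{-20K}$.

On this event, $L_V\le e^{K/2}$. For complex $s$ with $|s|=2$, we also have

$$\Big|\prod_i(1+s\xi_i)\Big|\le\exp\Big(\operatorname{Re}(s)\sum_i\xi_i+2\sum_i\xi_i^2\Big)\le e^{2K}.$$

By Cauchy's estimate, the terms of degree above $t$ sum to at most $e^{2K}2^{-t}\le e^{-20K}$ in absolute value. ∎

We can now compress.

**Lemma 5.** *Let $|I|\le m+\kappa$, and let $z_I$ have a law $\mu\le e^bP_0$ supported on regular lists. There is a set $T=T(z_I)\subseteq I$, not depending on $w$, with $|T|\le4\cdot10^5\ell^3b/D$ and*

$$\mathbb E_w\Big(\mathbb E_\mu\min\{L_I,e^{2K}\}-(1+1/N)\,\mathbb E_\mu\bar L_T\Big)_+\le e^{-7K}.$$

**Proof.** Take $\mathcal O$, $H$ and $T$ from Lemma 3, and reset $T$ to $\emptyset$ on the exceptional event. Put $V=I\setminus T$.

First fix the data. If the conclusions of Lemma 4 hold at $w$ for both $T$ and $V$, then $L_I\le\bar L_TL_V^{\le t}+e^{-19K}$. The remaining $w$ have probability at most $2e^{-20K}$. Applying Cauchy–Schwarz on that set gives

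$$\mathbb E_w\big(\min\{L_I,e^{2K}\}-\bar L_TL_V^{\le t}\big)_+\le e^{-19K}+2e^{-18K}+\sqrt2\,e^{3K/2-10K}\le e^{-8K}.\tag{9}$$

Next fix a non-exceptional value of $\mathcal O$. Expanding $\phi_w$ gives

$$\mathbb E_\mu[L_V^{\le t}\mid\mathcal O]=1+\sum_{\substack{v\in\mathcal V\\ \operatorname{supp}v\subseteq V}}(2\varepsilon)^{|v|_0}c(v)\,\mathbb E_\mu\Big[e^{\mathrm i\omega w\cdot x_v}\prod_{i:v_i\ne0}\frac{\zeta_i}2\,\Big|\,\mathcal O\Big].$$

For $v\notin H$, the last expectation is the Fourier transform of a function dominated in absolute value by the conditional density of $x_v$. Apply Lemma 1 and property 3. Outside a set of $w$ of probability $|\mathcal V|e^{-D}\le e^{-D/4}$, all these expectations have magnitude at most

$$e^{-\lambda\operatorname{dist}(v,H)^2}+e^{-D/2}.$$

For $v\in H$ this bound is trivial.

We have $H=\mathbb R^T\oplus H'$ with $H'\subseteq\mathbb R^V$, and property 2 lets us apply Lemma 2 to $H'$. So, outside the same set of $w$,

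$$\mathbb E_\mu[L_V^{\le t}\mid\mathcal O]\le1+e^{-2\ell}+|\mathcal V|e^{-D/2}\le1+1/N.\tag{10}$$

Finally, define

$$\Psi=\mathbb E_\mu[\min\{L_I,e^{2K}\}\mid\mathcal O]-(1+1/N)\bar L_T.$$

The factor $\bar L_T$ is determined by $\mathcal O$ and $w$. Wherever (10) holds, $\Psi$ is therefore at most the conditional expectation of the positive part in (9). The other pairs $(\mathcal O,w)$ have probability at most $2e^{-D/4}$, and there $\Psi\le e^{2K}$. Thus

$$\mathbb E\Psi_+\le e^{-8K}+2e^{2K-D/4}\le e^{-7K}.$$

Jensen's inequality completes the proof. ∎

### A.3 Proof of Theorem 2

**Step 1: a protocol on a path.** Condition on the shared randomness, and place the clients on the path $1,\dots,n$. Simulate each round by passing partial sums to the right and the total back to the left. Each link carries at most $2S$ bits, and there are at most $2nS\le e^{2\ell}$ messages.

For a message $\theta$ sent by client $i$, we use the following notation.

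- Its *side* is the set of clients on the sender's side of the link. The side has $n_\theta$ clients.
- $\tau_\theta$ is the transcript of that link up to and including $\theta$.
- $\theta^\circ$ is the preceding message on that link, which travels in the opposite direction. For a transcript $\tau$, the string $\tau^\circ$ omits the last message.
- $\theta^-$ is the latest earlier message that client $i$ received on its other link.

Let $A_\theta(\tau)$ be the set of data of the side for which, when fed the incoming messages in $\tau$, the side sends the outgoing messages in $\tau$. Since the protocol is deterministic,

$$\{\tau_\theta=\tau\}=A_\theta(\tau)\times A_{\theta^\circ}(\tau^\circ),\tag{11}$$

$$A_\theta(\tau)=\bigsqcup_{\tau'}A_{\theta^-}(\tau')\times B_\theta(\tau',\tau).\tag{12}$$

Here $B_\theta(\tau',\tau)$ is the set of datasets of client $i$ consistent with the two link transcripts. The union is disjoint because the data of the side and its incoming messages determine $\tau'$.

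If $\theta^\circ$ does not exist, its set is the whole data space of the other side. If $\theta^-$ does not exist, client $i$ is an endpoint and (12) has a single term. The quantities $\alpha$ and $\beta$ below are taken to be $1$ for nonexistent messages.

Let $Q_w$ be the measure on one client's dataset with density $\bar L$ relative to $P_0$. It is dominated by $P_w^m$, and its missing mass is at most

$$e^{-K}\mathbb E_0L^2\le e^{-K}(1+4\varepsilon^2)^m\le e^{-K/2}.$$

We may therefore work under $Q_w^{\otimes n}$, at a cost of $ne^{-K/2}$ in probability.

**Step 2: few samples for each transcript.** By induction over the messages, we define on $A_\theta(\tau)$ a set $T_{\theta,\tau}$ of at most $\kappa$ sample indices of the side. This set depends on the data but not on $w$. Put

$$\beta_\theta(\tau)=(1+1/N)^{n_\theta}\,\mathbb E_0\big[1_{A_\theta(\tau)}\bar L_{T_{\theta,\tau}}(w)\big]\le3e^KP_0(A_\theta(\tau)),\tag{13}$$

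$$\beta^{\rm in}_\theta(\tau)=\sum_{\tau'}\beta_{\theta^-}(\tau')\,Q_w(B_\theta(\tau',\tau)).$$

On the piece $\tau'$ of (12), let $I$ be the union of the indices of client $i$ and $T_{\theta^-,\tau'}$, the latter being empty at an endpoint. Then $|I|\le m+\kappa$ and

$$\beta^{\rm in}_\theta(\tau)\le(1+1/N)^{n_\theta-1}\,\mathbb E_0\big[1_{A_\theta(\tau)}\min\{L_I,e^{2K}\}\big].$$

Partition the part of $A_\theta(\tau)$ where $z_I$ is regular according to the value of $I$. There are at most $(N+1)^\kappa\le e^{\kappa\ell}$ cells. Set $b=2S+\kappa\ell+D$, and call a cell *heavy* if its $P_0$-measure is at least $e^{-b}$. The other cells have total measure at most $e^{-2S-D}$.

Conditional on a heavy cell, the law of $z_I$ is at most $e^bP_0$. On that cell, define $T_{\theta,\tau}$ by Lemma 5. Its size is at most

$$4\cdot10^5\ell^3\big(2S/D+\kappa\ell/D+1\big)\le\kappa,$$

because $D\ge C_0\ell^4$. Elsewhere, put $T_{\theta,\tau}=\emptyset$. This completes the induction.

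Summing Lemma 5 over the heavy cells gives

$$\mathbb E_w\big(\beta^{\rm in}_\theta(\tau)-\beta_\theta(\tau)\big)_+\le3e^{-7K}P_0(A_\theta(\tau))+3e^{2K}\Big(e^{-2S-D}+P_0\big(A_\theta(\tau)\cap\{z_I\text{ not regular}\}\big)\Big).$$

Multiply by the bound (13) for $\theta^\circ$, which does not depend on $w$. Then sum over the at most $2^{2S}$ transcripts. By (11) and (7),

$$\mathbb E_w\sum_\tau\big(\beta^{\rm in}_\theta(\tau)-\beta_\theta(\tau)\big)_+\beta_{\theta^\circ}(\tau^\circ)\le9e^{-6K}+9e^{3K}\big(e^{-D}+e^{-D/40}\big)\le e^{-5K}.\tag{14}$$

**Step 3: discarding rare runs.** Fix $w$, and define recursively

$$\alpha^{\rm in}_\theta(\tau)=\sum_{\tau'}\alpha_{\theta^-}(\tau')\,Q_w(B_\theta(\tau',\tau)),\qquad\alpha_\theta(\tau)=\min\{\alpha^{\rm in}_\theta(\tau),\beta_\theta(\tau)\}.$$

Then $\alpha\le\beta$ and $\alpha^{\rm in}\le\beta^{\rm in}$. It follows that $\alpha^{\rm in}-\alpha\le(\beta^{\rm in}-\beta)_+$.

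After each message $\theta$, perform a test with a fresh coin. The test passes with probability $\alpha_\theta(\tau_\theta)/\alpha^{\rm in}_\theta(\tau_\theta)$, where $0/0=1$. These tests belong to the analysis and do not affect the protocol.

The *chain* of $\theta$ is $\theta,\theta^-,(\theta^-)^-,\dots$. Given $\tau$ and the data of the side, all transcripts along this chain are determined. Induction using (12) shows that $\alpha_\theta(\tau)$ is the mass, under the product of the measures $Q_w$ and the coins, of the event that the side's data lie in $A_\theta(\tau)$ and the whole chain passes. The quantity $\alpha^{\rm in}_\theta(\tau)$ is the same mass without the test at $\theta$.

Suppose the first failed test is at $\theta$. Then the chains of $\theta^-$ and $\theta^\circ$ have both passed. For fixed $\tau$, the chains of $\theta$ and $\theta^\circ$ involve disjoint data and disjoint coins. By (11), the mass of this event is at most

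$$\sum_\tau\big(\alpha^{\rm in}_\theta(\tau)-\alpha_\theta(\tau)\big)\,\alpha_{\theta^\circ}(\tau^\circ).$$

Its average over $w$ is at most $e^{-5K}$, by (14). Summing over the messages, the runs with any failed test have average mass at most $e^{2\ell-5K}$.

**Step 4: the output.** Let $\theta$ be the last message received by client $n$. The output is a function of $\tau_\theta$ and that client's data. By (11), (13) and $Q_w\le e^KP_0$, the law of this pair, restricted to runs with no failed test, is at most $3e^{2K}$ times its law under $P_0$. The same bound is immediate if there are no messages.

Under $P_0$ the output does not depend on $w$, so (4) applies. Altogether,

$$\Pr\big(|\langle h,\phi_w\rangle|>\delta\big)\le ne^{-K/2}+e^{2\ell-5K}+3e^{2K-D/2}\le\delta.\qquad∎$$

### A.4 Proof of Theorem 1

We first realize sums of the functions $\phi_w$, up to a negligible error, as admissible teachers.

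**Lemma 6.** *There is $c_p\in(0,\sqrt{c_*}\,]$ with the following property. Let $k\ge1$, and put*

$$\varepsilon=c_p\,\ell^{-1-1/p}k^{-1/p},\qquad g=\varepsilon\sum_{j=1}^k\phi_{w_j}.$$

*Then $k\varepsilon\le1/2$, and $\langle g,\phi_{w_j}\rangle\ge0.3\varepsilon$ for every $j$. If all $|w_j|\le2$, then $\mathcal P_p$ contains a law with labels $\pm1$ whose regression function $f$ satisfies $\mathbb E_x|f-g|\le\delta$.*

**Proof.** The bound on $k\varepsilon$ follows from $p\le1$. For all $w,w'$,

$$\langle\phi_w,\phi_{w'}\rangle=\sum_{|j|,|j'|\le J}c_jc_{j'}e^{-\omega^2|jw+j'w'|^2/2}\ge0.$$

When $w=w'$, the terms $j=-j'=\pm1$ alone give $32/\pi^4>0.3$. This proves the inner-product bound.

The triangle wave $\psi(s)=\sum_jc_je^{\mathrm ij\omega s}$ has amplitude $1$ and slopes $\pm2\omega/\pi$. It satisfies $|\psi(w\cdot x)-\phi_w(x)|\le1/J\le\delta$. Let $s_0$ be its first zero beyond $10\sqrt\ell$, and let $\tilde\psi=\psi1_{[-s_0,s_0]}$.

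This function is continuous and piecewise linear. It has $O(\ell)$ breakpoints, whose positions and slope changes are $O(\sqrt\ell)$. For $|w|\le2$, the function $\tilde\psi(w\cdot x)$ is therefore a sum of $O(\ell)$ neurons with coefficients $O(\ell)$.

Put $f=\varepsilon\sum_j\tilde\psi(w_j\cdot x)$. Then $|f|\le1/2$. The $p$-th powers of the absolute values of its coefficients sum to $O(k\ell^{1+p}\varepsilon^p)$, which is at most $1$ for small $c_p$. Finally, $\Pr_x(|w_j\cdot x|>s_0)\le\delta$, so $\mathbb E_x|f-g|\le2k\varepsilon\delta\le\delta$. ∎

**The statistical lower bound.** If $m+S/D>N$, give all the data to one client and set $S=0$. This cannot increase the minimax risk and leaves $\rho$ unchanged. We may thus assume $N_{\rm eff}=m+S/D\le N$.

Take $k=\lceil\rho^{-p/2}\rceil$ in Lemma 6. Since $k^{-2/p}\le\rho$ and $2+2/p\ge4$, condition (2) holds. Draw $w_1,\dots,w_k$ independently from $\mathcal N(0,I_D/D)$, and generate labels $\pm1$ with regression function $g$.

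For each $j$, condition on the other directions and apply Theorem 2 with $f_0=g-\varepsilon\phi_{w_j}$. This gives $\mathbb E|\langle h,\phi_{w_j}\rangle|\le2\delta$. Hence

$$\mathbb E\|h-g\|^2\ge\mathbb E\|g\|^2-2\mathbb E\langle h,g\rangle\ge0.3k\varepsilon^2-2\delta.$$

All $|w_j|\le2$, except with probability $ke^{-D/2}\le\delta$. On this event, replace $g$ by the function $f$ of Lemma 6. The law of the data changes by at most $N\delta$ in total variation, and the loss changes by at most $4\delta$.

Since losses are at most $4$, the total change in risk is $O(e^{-4\ell})$. This is negligible compared with $k\varepsilon^2$, because $\rho\ge1/N$. Therefore

$$\mathcal E(\infty,n,m,S)\ge0.2k\varepsilon^2=\Omega\big(\ell^{-2-2/p}\rho^{1-p/2}\big).\tag{15}$$

**The approximation lower bound.** If $d>N^{p/2}$, then $d^{1-2/p}\le\rho^{1-p/2}$ and (15) suffices. Otherwise, (F3) gives an $L^1$ cover of $\mathcal H_d$ of radius $\delta$ and log-size $O(dD\ell^2)$. Its members can be taken to have values in $[-1,1]$.

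Take $k=\lceil C_1d\ell^2\rceil$ independent directions, where $C_1$ is a large constant. Fix a member $h'$ of the cover. By (4), the probability that at least $k/2$ indices have $|\langle h',\phi_{w_j}\rangle|>\delta$ is at most $2^ke^{-kD/4}$.

By union bounds and (4) again, there are directions with three properties:

- the event just described occurs for no member of the cover;
- $\langle\phi_{w_i},\phi_{w_j}\rangle\le\delta$ for all $i\ne j$;
- $|w_j|\le2$ for all $j$.

Let $\varepsilon$ and $f$ be given by Lemma 6. Since $d\le N^{p/2}$, we have $\varepsilon\ge100\delta$ and $k\delta\le1$.

Every $h\in\mathcal H_d$ now has a set $G$ of at least $k/2$ indices with $|\langle h,\phi_{w_j}\rangle|\le2\delta$. For $\chi=\sum_{j\in G}\phi_{w_j}$,

$$\|\chi\|^2\le2|G|,\qquad\langle f-h,\chi\rangle\ge|G|(0.3\varepsilon-3\delta)\ge|G|\varepsilon/4.$$

By Cauchy–Schwarz,

$$\|f-h\|^2\ge k\varepsilon^2/64=\tilde\Omega(d^{1-2/p}).$$

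Together with (15), this proves the lower bound in (1).

**The upper bound.** The case $\rho=1$ is trivial. Otherwise, let $d'=\min\{d,\lceil\rho^{-p/2}\rceil\}$ and $r=\lfloor d'/2\rfloor$.

Order the teacher's weights by magnitude. Then $\sum_{j>r}|a_j|\le(r+1)^{1-1/p}$. Keep the first $r$ neurons. Replace the rest by an unbiased average of $d'-r$ neurons, drawn with probabilities proportional to $|a_j|$. Since $\|\sigma_u\|\le1$, some outcome has squared error at most $(d'/2)^{1-2/p}$. Its weights have $\ell_1$ norm at most $1$, and clipping cannot increase its error.

Clipped networks of width $d'$ with this norm bound are $1$-Lipschitz in $x$. Since $\|\sigma_u-\sigma_{u'}\|\le|u-u'|$, they contain an $L^2$ net $\mathcal C$ of radius $1/N$ with $\log|\mathcal C|=O(d'D\ell)$.

Encode a sample by clipping its coordinates to $[-e^\ell,e^\ell]$ and rounding them to multiples of $e^{-3\ell}$. This takes $O(D\ell)$ bits. Forward as many samples as the budget permits to client $n$, with all clients other than the owner sending zero. Client $n$ then has $N'=\Omega(N_{\rm eff}/\ell)$ samples.

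It minimizes the empirical squared loss over $\mathcal C$. Except with probability $1/N$, no coordinate is clipped. In that case the output also minimizes the loss on the exact samples up to $O(1/N)$.

For $h\in\mathcal C$, the variable $(y-h(x))^2-(y-f(x))^2$ is bounded by $4$ in magnitude. It has mean $\|h-f\|^2$ and second moment at most $16\|h-f\|^2$. Bernstein's inequality and a union bound over $\mathcal C$ give

$$\mathbb E\|h-f\|^2\le3\min_{h'\in\mathcal C}\|h'-f\|^2+O\Big(\frac{\log(2|\mathcal C|)}{N'}\Big)=O\big(d'^{\,1-2/p}+\ell^2d'\rho\big).$$

The right side is $O(d^{1-2/p}+\ell^2\rho^{1-p/2})$, as required. ∎

### A.5 Proofs of the Three Insights

**Proof of Theorem 3.** By (1), the width $\lceil\rho^{-p/2}\rceil$ has risk at most $2\ell^{2C}$ times the risk at $d=\infty$. Conversely, any width meeting the definition of $d^*$ satisfies

$$d^{1-2/p}\le\ell^{4C+2}\rho^{1-p/2}.$$

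Hence $d^*=\tilde\Theta(\rho^{-p/2})$. Under Assumption 3, the federated problem has $m\le N_{\rm eff}\le(1+\ell)m$, while the centralized problem has $N_{\rm eff}=N$. Substitution gives the result. ∎

**Proof of Theorem 4.** Since $m\ge D$, both problems have $\rho=D/N_{\rm eff}$. By (1), the ratio of their risks is $\tilde\Theta\big((N/N_{\rm eff})^{1-p/2}\big)$, where $N_{\rm eff}$ is the federated value. Both claims follow. ∎

**Proof of Theorem 5.** A federation with $m$ samples on every client can simulate the unequal one. The unequal federation can in turn use its largest client alone. Its risk therefore lies between $\mathcal E(d,n,m,S)$ and $\mathcal E(d,1,m,0)$.

At width $\lceil(m/D)^{p/2}\rceil$, this risk is within a factor $2(1+\ell)\ell^{2C}\le\ell^{2C+2}$ of its value at $d=\infty$. The converse argument of Theorem 3 applies unchanged, so $d^*_{\rm Fed}=\tilde\Theta((m/D)^{p/2})$. Theorem 3 also gives $d_i^*=\tilde\Theta((m_i/D)^{p/2})$ for each client, which completes the proof. ∎
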